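# A Short Proof of the Oracle Property for Penalized Signed-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of $\sqrt n$-consistency and of the oracle property for penalized signed-rank regression, the main results of Abebe and Bindele (2016). The setting is a linear model of fixed dimension with square-integrable weighted predictors, bounded monotone scores, symmetric unimodal errors with finite Fisher information, and penalties such as the suitably tuned adaptive Lasso or SCAD. Given the absolute residuals, the ranks are fixed and the signs are independent and nearly fair. Asymptotic linearity then follows from Cauchy–Schwarz and dominated convergence, without contiguity or empirical processes. The published statement needs two corrections. Its covariance formula is wrong, and its weighted estimator can be inconsistent, as we show by example. We prove the corrected theorem for the original estimator when the weights or the scores are constant, and for a version based on weighted ranks in general.

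**Keywords** Adaptive Lasso • Signed ranks • Oracle property • Asymptotic linearity • Convexity

## 1 Introduction

Penalized rank regression combines variable selection with resistance to heavy-tailed errors. Its usual justification is the oracle property of Fan and Li (2001): the zero coefficients are identified with probability tending to one, and the others are estimated as well as if the zeros were known. Johnson and Peng (2008) studied this property for Jaeckel's dispersion, and Wang and Li (2009) for a weighted Wilcoxon dispersion. Abebe and Bindele (2016), hereafter AB, stated it for weighted signed ranks.

The difficult ingredient is the asymptotic linearity of the rank statistic, which AB import from Hössjer (1994) and Hettmansperger and McKean (2011). The classical proof approximates the statistic at the true parameter, transfers the approximation to nearby parameters by contiguity, and obtains uniformity from monotonicity or convexity. See Jurečková (1969), van Eeden (1972) and Heiler and Willers (1988). Contiguity also underlies the recent analysis of Tu et al. (2026). A second route uses weighted empirical processes, as in Jurečková and Koul (2025).

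We condition on the absolute residuals directly at the perturbed parameter, so nothing has to be transferred. Such conditioning is classical at the true parameter (Hájek and Šidák 1967; Seoh 1990), and Rohde (2008) uses a related expansion under alternatives in a testing problem. Our contribution is to control its bias by a standard Hellinger bound, which gives the whole linearity statement in three short steps. The treatment of the penalty follows ideas of Fan and Li (2001), Knight and Fu (2000) and Zou (2006). Beyond textbook probability and convexity, the only result we quote is the convexity lemma of Pollard (1991).

The model is
$$y_i=x_i'\beta_0+e_i,\qquad 1\le i\le n,$$
where the pairs $(x_i,e_i)$ are i.i.d., $e_i$ is independent of $x_i\in\mathbb R^d$, and $\beta_0$ lies in the interior of a compact set $\mathscr B$. Let $\varphi:(0,1)\to[0,\infty)$ be bounded, nondecreasing and not identically zero. Let $w:\mathbb R^d\to(0,\infty)$ be continuous, and write $w_i=w(x_i)$ and $z_i(\beta)=y_i-x_i'\beta$. The dispersion of AB, in the form of their Eq. (2.5), is
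$$D_n^*(\beta)=\sum_{i=1}^n w_i\,\varphi\Big(\frac{R_i}{n+1}\Big)|z_i(\beta)|, \tag{1}$$
where $R_i$ is the rank of $|z_i(\beta)|$. Their Eq. (2.4), read literally, attaches $w_i$ to the $i$th smallest absolute residual. We use (1), which is the form they identify it with and which reduces to weighted LAD as they intend.

With general weights, minimizing (1) need not estimate $\beta_0$ (Proposition 1). The remedy is to let the weights enter the ranks too. Order the observations by increasing $|z_i(\beta)|$, breaking ties by index. In that order, cut $(0,1]$ into consecutive intervals $J_i$ of lengths $w_i/W$, where $W=\sum_jw_j$. Let $A_i(\beta)$ be the average over $J_i$ of the step function $\varphi_n(t)=\varphi(\lceil nt\rceil/(n+1))$, and put
$$D_n(\beta)=\sum_{i=1}^n w_iA_i(\beta)|z_i(\beta)|. \tag{2}$$
The estimator $\hat\beta_n$ is any measurable global minimizer over $\mathscr B$ of
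$$Q(\beta)=D_n(\beta)+n\sum_{j=1}^dP_j(|\beta_j|).$$
The penalties $P_j$ may depend on $n$ and on the data.

*Remark 1.* If $w$ is constant, then $J_i=((R_i-1)/n,R_i/n]$ and $D_n=D_n^*$ exactly. This is the case for which AB write out their proof. Also $D_n=D_n^*$ if $\varphi$ is constant, which is weighted LAD. In general, $D_n$ is proportional to a spectral risk measure (Acerbi 2002) of the weighted absolute residuals.

## 2 Asymptotics

Suppose that $\beta_{0j}\ne0$ exactly when $j\le p_0$. Subscripts $a$ and $b$ denote the first $p_0$ and the remaining coordinates. For a matrix, the subscript $a$ denotes the leading $p_0\times p_0$ block. Norms are Euclidean. We use the following assumptions.

**(A1)** The matrices $\Sigma=E[w_1x_1x_1']$ and $\Omega=E[w_1^2x_1x_1']$ are finite, and $\Sigma$ is positive definite.

**(A2)** The error density $f$ is symmetric, strictly decreasing on $(0,\infty)$ and absolutely continuous, with $\mathcal I=\int (f')^2/f<\infty$.

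**(A3)** Each $P_j$ is continuous and nonnegative, with $P_j(0)=0$. For $j\le p_0$, we have $P_j(|\beta_{0j}|)=o_p(1)$, and $P_j$ has Lipschitz constant $o_p(n^{-1/2})$ on a fixed neighborhood of $|\beta_{0j}|$.

**(A4)** For $j>p_0$ and every $c>0$, $\ \sqrt n\,\inf_{0<t\le c/\sqrt n}P_j(t)/t\to\infty$ in probability.

*Remark 2.* Positive definiteness follows from condition $(I_1)$ of AB, and their statement presupposes that $\Sigma$ is finite. Finiteness of $\Omega$ is then automatic for bounded weights, including those they propose. Their $(I_2)$ contains (A2).

Their proof uses $(I_3)$ in the following form: $0\le P_j'\le a_n$ for $j\le p_0$, and $P_j'\ge b_n$ on $(0,c/\sqrt n]$ for $j>p_0$, where the penalties are nondecreasing, $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$. This implies (A3) and (A4). We do not need their smoothness condition $(I_4)$ on the scores, a bound on $f'$, or any moment of the errors.

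### 2.1 Consistency and Asymptotic Normality

Let $G$ be the distribution function of $|e_1|$. Define $\psi(t)=\operatorname{sgn}(t)\,\varphi(G(|t|))$, with $\psi(0)=0$, and
$$\gamma=E\psi(e_1)^2=\int_0^1\varphi^2,\qquad \zeta=-\int_{\mathbb R}\psi f'.$$
We have $\zeta>0$, because $f$ is strictly decreasing on $(0,\infty)$ and $\varphi$ is positive near $1$.

**Theorem 1.** *Under (A1)–(A3), the minimizer $\hat\beta_n$ of $Q$ exists and $\sqrt n(\hat\beta_n-\beta_0)=O_p(1)$.*

**Theorem 2.** *Under (A1)–(A4), $P(\hat\beta_{nb}=0)\to1$ and*
$$\sqrt n(\hat\beta_{na}-\beta_{0a})\xrightarrow{\ \mathscr D\ }N\big(0,\ \gamma\zeta^{-2}\,\Sigma_a^{-1}\Omega_a\Sigma_a^{-1}\big).$$
*For $w\equiv1$, the covariance is $\gamma\zeta^{-2}\Sigma_a^{-1}$.*

Both theorems are proved in the Appendix.

*Remark 3.* AB print the covariance as $\gamma\zeta^{-2}\Sigma_a$. This cannot hold even for $w\equiv1$, since doubling the predictors halves the unpenalized estimator. Their formula for $\zeta$ must also be read with the odd extension of the scores, as above. Taken literally, it gives $\zeta=0$ for $\varphi\equiv1$, where the correct value is $2f(0)$.

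## 3 Some Practical Considerations

### 3.1 Choice of the Tuning Parameter

Theorem 1 allows a zero penalty, so the unpenalized estimator $\tilde\beta_n$ is $\sqrt n$-consistent. Consider the adaptive Lasso $P_j(t)=\lambda_jt$ with
$$\lambda_j=\log n/\max(n|\tilde\beta_{nj}|,1).$$
This is the BIC rule used by AB, guarded against division by zero. In probability, $\sqrt n\lambda_j\to0$ for $j\le p_0$ and $\sqrt n\lambda_j\to\infty$ for $j>p_0$, so (A3) and (A4) hold. They also hold for the SCAD penalty of Fan and Li (2001) when $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

### 3.2 Choice of Weights

The next result shows that (1) cannot be kept for general weights and scores.

**Proposition 1.** *There is a model with normal errors, Wilcoxon scores and bounded weights, satisfying (A1)–(A4) and conditions $(I_1)$–$(I_4)$ of AB, in which no sequence of minimizers of $D_n^*(\beta)+n\sum_jP_j(|\beta_j|)$ is consistent.*

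The reason is that a poor fit can push lightly weighted observations to the top ranks, which lowers the scores of all the heavily weighted ones. The proof is at the end of the Appendix.

## 4 Discussion

For signed ranks, the dependence among the terms of the score statistic disappears once the absolute residuals are given. One moment bound then replaces the usual asymptotic theory of rank statistics, and it needs no separate treatment of discontinuous scores, weights or unbounded predictors. The argument does rely on symmetric errors, bounded scores and a fixed dimension. It gives no rate for the remainder, unlike the analysis of Jaeckel-type estimators by Tu et al. (2026).

## Appendix

Throughout, (A1) and (A2) are in force. Note that $Ew_1<\infty$, since $w$ is bounded on the unit ball and $w(x)\le w(x)\|x\|^2$ outside it. Put
$$S_n(\beta)=\sum_iw_ix_iA_i(\beta)\operatorname{sgn}z_i(\beta),\qquad U_n=\sum_iw_ix_i\psi(e_i).$$
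The summands of $U_n$ are i.i.d. with mean zero, so $Z_n=U_n/\sqrt n$ converges in distribution to $N(0,\gamma\Omega)$.

### Proofs

**Lemma 1.** *$D_n$ is convex on $\mathbb R^d$, and $-S_n(\beta)$ is a subgradient at $\beta$.*

*Proof.* Any ordering $\pi$ of the observations defines intervals $J_i^\pi$ and scores $A_i^\pi\ge0$ as in (2), with $w_iA_i^\pi=W\int_{J_i^\pi}\varphi_n$. Exchange two neighbors so that the one with the larger $|z_i|$ moves to the right. The sum of their two integrals is unchanged, and the integral belonging to the larger $|z_i|$ does not decrease. Hence the increasing ordering maximizes $\sum_iw_iA_i^\pi|z_i|$, and
$$D_n(\beta)=\max_{\pi,\ \sigma\in\{-1,0,1\}^n}\ \sum_iw_iA_i^\pi\sigma_iz_i(\beta).$$
This is a maximum of affine functions of $\beta$, and one that attains it has gradient $-S_n(\beta)$. ∎

The next lemma is the heart of the proof.

**Lemma 2.** *For every nonrandom sequence $\theta=\theta_n\to0$,*
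$$E\big\|S_n(\beta_0+\theta)-U_n+n\zeta\Sigma\theta\big\|=o\big(\sqrt n+n\|\theta\|\big).$$

*Proof.* Write $\delta_i=x_i'\theta$, $z_i=e_i-\delta_i$, $s_i=\operatorname{sgn}z_i$ and $\Delta_i=A_i(\beta_0+\theta)-|\psi(z_i)|$. Almost surely the $|z_i|$ are distinct, so the pairs $(x_i,\Delta_i)$ are identically distributed. We have
$$S_n(\beta_0+\theta)-U_n=\sum_iw_ix_i\Delta_is_i+\sum_iw_ix_i\{\psi(z_i)-\psi(e_i)\}. \tag{3}$$

*Step 1: $\Delta_1$ and $\psi(z_1)-\psi(e_1)$ are bounded and tend to zero in probability.* The left endpoint of $J_1$ is
$$\frac{n^{-1}\sum_jw_j1\{|z_j|<|z_1|\}}{W/n}.$$
Replacing each $z$ by $e$ changes the numerator, in $L^1$, by at most
$$E\big[w_2\,\big|1\{|z_2|<|z_1|\}-1\{|e_2|<|e_1|\}\big|\big],$$
which tends to zero by dominated convergence. By the law of large numbers given $e_1$, and the independence of $w_j$ and $e_j$, the endpoint therefore tends to $G(|e_1|)$ in probability. The length $w_1/W$ of $J_1$ tends to zero.

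Now $G(|e_1|)$ is uniformly distributed, so it is almost surely a continuity point of the monotone function $\varphi$. Since $|\lceil nt\rceil/(n+1)-t|\le1/n$, it follows that $A_1\to|\psi(e_1)|$ in probability. The same continuity gives $\psi(z_1)\to\psi(e_1)$.

*Step 2: the first sum in (3).* Condition on all the $x_i$ and $|z_i|$. The $\Delta_i$ are then fixed. Given $x_i$, the variable $z_i$ has density $f(\cdot+\delta_i)$. By the symmetry of $f$, the signs $s_i$ are thus conditionally independent with means
$$m_i=\frac{f(|z_i|+\delta_i)-f(|z_i|-\delta_i)}{f(|z_i|+\delta_i)+f(|z_i|-\delta_i)}.$$
The denominator is the density of $|z_i|$ given $x_i$. Put $g=\sqrt f$, which is locally absolutely continuous because $f>0$. The inequality $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$ and symmetry give
$$E[m_i^2\mid x_i]\le\int_{\mathbb R}\{g(t+\delta_i)-g(t-\delta_i)\}^2dt\le4\delta_i^2\int_{\mathbb R}(g')^2=\mathcal I\delta_i^2.$$
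The second inequality is Cauchy–Schwarz applied to $\int_{-\delta_i}^{\delta_i}g'(t+s)\,ds$. Hence $E[w_1m_1^2]\le\mathcal I\,\theta'\Sigma\theta$.

Split $s_i=(s_i-m_i)+m_i$. The centered terms are conditionally orthogonal with $E[(s_i-m_i)^2\mid\cdot\,]\le1$, and Cauchy–Schwarz bounds the others:
$$E\Big\|\sum_iw_ix_i\Delta_is_i\Big\|\le\big(nE[w_1^2\|x_1\|^2\Delta_1^2]\big)^{1/2}+n\big(E[w_1\|x_1\|^2\Delta_1^2]\big)^{1/2}(\mathcal I\,\theta'\Sigma\theta)^{1/2}.$$
By Step 1, (A1) and dominated convergence, this is $o(\sqrt n+n\|\theta\|)$.

*Step 3: the second sum in (3).* Its terms are i.i.d., so its mean squared distance from its expectation is at most
$$nE[w_1^2\|x_1\|^2\{\psi(z_1)-\psi(e_1)\}^2]=o(n),$$
again by Step 1. To find the expectation, use $\int\psi f=0$ and $\int|f'|=2f(0)<\infty$ to write
$$E\psi(e_1-t)=\int\psi(z)\{f(z+t)-f(z)\}\,dz=\int_0^t\!\!\int\psi(v-s)f'(v)\,dv\,ds.$$
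The inner integral is bounded and tends to $-\zeta$ as $s\to0$, since $\psi$ is bounded and almost everywhere continuous. Thus $E\psi(e_1-t)=-\zeta t+t\,r(t)$, where $r$ is bounded and $r(t)\to r(0)=0$ as $t\to0$. The expectation of the second sum is therefore
$$-n\zeta\Sigma\theta+nE[w_1x_1x_1'\,r(x_1'\theta)]\,\theta=-n\zeta\Sigma\theta+o(n\|\theta\|).\qquad∎$$

We now quote the convexity lemma (Pollard 1991): *if random convex functions on $\mathbb R^d$ converge in probability at each point to a finite nonrandom function, then the supremum of the absolute difference over any compact set tends to zero in probability.* Put
$$L_n(\theta)=D_n(\beta_0+\theta)-D_n(\beta_0),\qquad q(u)=\tfrac12\zeta\,u'\Sigma u,\qquad \kappa=\min_{\|u\|=1}q(u)>0.$$

**Lemma 3.** *Let $h_n$ be nonrandom with $n^{-1/2}\le h_n\to0$. For each $R>0$,*
$$\sup_{\|u\|\le R}\big|L_n(h_nu)+h_nu'U_n-nh_n^2q(u)\big|=o_p(nh_n^2), \tag{4}$$
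$$\inf_{\|\theta\|\ge Rh_n}L_n(\theta)/\|\theta\|\ \ge\ nh_n\{\kappa R-o_p(1)\}-\|U_n\|. \tag{5}$$

*Proof.* Fix $u$. By Lemma 1,
$$L_n(h_nu)+h_nu'U_n-nh_n^2q(u)=-h_n\int_0^1u'\{S_n(\beta_0+th_nu)-U_n+n\zeta\Sigma\,th_nu\}\,dt.$$
Lemma 2 applies to $\theta_n=t_nh_nu$ for every sequence $t_n\in[0,1]$. The expected absolute value of the integrand is therefore $o(nh_n)$ uniformly in $t$. So the convex functions $\{L_n(h_nu)+h_nu'U_n\}/(nh_n^2)$ converge pointwise in probability to $q(u)$, and the convexity lemma gives (4).

On the sphere $\|\theta\|=Rh_n$, the bound (5) follows from (4). It extends outward because $L_n$ is convex with $L_n(0)=0$, so that $L_n(\theta)/\|\theta\|$ is nondecreasing along rays. ∎

*Proof of Theorem 1.* A minimizer exists because $Q$ is continuous and $\mathscr B$ is compact. Put $\hat\theta=\hat\beta_n-\beta_0$. From $Q(\hat\beta_n)\le Q(\beta_0)$ and $P_j\ge0=P_j(0)$,
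$$L_n(\hat\theta)\le n\sum_{j\le p_0}\{P_j(|\beta_{0j}|)-P_j(|\hat\beta_{nj}|)\}. \tag{6}$$
The right side is at most $nc_n$, where $c_n=\sum_{j\le p_0}P_j(|\beta_{0j}|)=o_p(1)$. Choose $h_n\to0$ so slowly that $\sqrt n\,h_n\to\infty$ and $c_n=o_p(h_n^2)$. By (5) with $R=1$, with probability tending to one,
$$L_n(\theta)\ge\kappa nh_n^2/2>nc_n\quad\text{for all }\|\theta\|\ge h_n.$$
Hence $\hat\theta\to0$ in probability.

The Lipschitz condition in (A3) now bounds the right side of (6) by $o_p(\sqrt n)\|\hat\theta\|$, with probability tending to one. Apply (5) with $h_n=n^{-1/2}$. If $\sqrt n\|\hat\theta\|\ge R$, then $\kappa R\le\|Z_n\|+o_p(1)$. Since $Z_n=O_p(1)$ and $R$ is arbitrary, $\sqrt n\,\hat\theta=O_p(1)$. ∎

*Proof of Theorem 2.* Put $\hat u=\sqrt n\,\hat\theta=O_p(1)$ and $V_n(u)=L_n(u/\sqrt n)$. By (4),
$$V_n(u)=q(u)-u'Z_n+o_p(1)\quad\text{uniformly on bounded sets.} \tag{7}$$

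Fix $R$. A convex function bounded in absolute value by $M$ on the ball of radius $R+1$ is $2M$-Lipschitz on the concentric ball of radius $R$. So by (7), $V_n$ has a Lipschitz constant $K_n=O_p(1)$ on $\|u\|\le R$. By (A4),
$$B_n=\min_{j>p_0}\sqrt n\inf_{0<t\le R/\sqrt n}P_j(t)/t\to\infty\quad\text{in probability.}$$
If $\|\hat u\|\le R$ and $n$ is large, then $(\hat\beta_{na},0)\in\mathscr B$, and
$$0\ge Q(\hat\beta_n)-Q(\hat\beta_{na},0)\ge(B_n-K_n)\|\hat u_b\|.$$
Thus $\limsup_nP(\hat u_b\ne0)\le\limsup_nP(\|\hat u\|>R)$. Letting $R\to\infty$ gives $P(\hat\beta_{nb}=0)\to1$.

Next put $u^*=(\zeta^{-1}\Sigma_a^{-1}Z_{na},0)=O_p(1)$ and $\beta^*=\beta_0+u^*/\sqrt n$. With probability tending to one, $\beta^*\in\mathscr B$ and $\hat u_b=0$. The penalty terms of $Q(\hat\beta_n)$ and $Q(\beta^*)$ then differ by $o_p(1)$, by (A3). Whenever $u_b=0$, completing the square gives $q(u)-u'Z_n=q(u-u^*)-q(u^*)$. So (7) yields
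$$0\ge Q(\hat\beta_n)-Q(\beta^*)=q(\hat u-u^*)+o_p(1).$$
As $q$ is positive definite,
$$\sqrt n(\hat\beta_{na}-\beta_{0a})=\zeta^{-1}\Sigma_a^{-1}Z_{na}+o_p(1).$$
The result follows because $Z_{na}\xrightarrow{\mathscr D}N(0,\gamma\Omega_a)$. ∎

*Proof of Proposition 1.* Take $d=p_0=1$, $\beta_0=1$, standard normal errors, and $x_i$ equal to $0$ or $1$ with equal probability. Let
$$\varphi(t)=t,\qquad w(x)=\min(1,\varepsilon/x^2),\qquad P_1(t)=t/n,\qquad \mathscr B=[0,T+2],$$
with $w(0)=1$. The constants $T>1$ and $\varepsilon\in(0,1)$ are chosen below. All the stated assumptions hold, and the penalty term is bounded on $\mathscr B$. Put $\mu=E[|e_1|1\{|e_2|<|e_1|\}]>0$. The limits below follow from the law of large numbers for $U$-statistics.

If $|\beta-1|\le\eta$ and $x_i=0$, then $R_i\ge\sum_j1\{|e_j|+\eta<|e_i|\}$. Keeping only the terms of (1) with $x_i=0$, we get
$$\inf_{|\beta-1|\le\eta}D_n^*(\beta)/n\ \ge\ \tfrac12E\big[|e_1|1\{|e_2|+\eta<|e_1|\}\big]+o_p(1).$$
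The constant on the right tends to $\mu/2$ as $\eta\downarrow0$. Fix $\eta\in(0,1)$ for which it exceeds $\mu/3$.

At $\beta=1+T$, bound by $1$ the scores of the observations with $x_i=1$. This gives
$$D_n^*(1+T)/n\ \le\ \tfrac14\mu+\tfrac14E\big[|e_1|1\{|e_2-T|\le|e_1|\}\big]+\varepsilon E|e_1-T|+o_p(1).$$
Choose $T$ large and then $\varepsilon$ small, so that the constant on the right is below $\mu/3$. With probability tending to one, no minimizer then lies within $\eta$ of $\beta_0$. ∎
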